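# A Sharp Bandwidth Condition for Locally Adaptive Weighting and Screening Under Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The locally adaptive weighting and screening (LAWS) procedure of Cai, Sun and Xia learns the weight of each $p$-value from its spatial neighbors. When the noise is correlated, an extreme null statistic pulls its neighbors along and raises its own weight. This article measures that effect, for $m$ two-sided Gaussian tests, by an index called the leakage. We bound the false discovery rate (FDR) in finite samples for every mean vector and correlation matrix. Suppose that the leakage vanishes, that correlations are weak on average, and that either discoveries are numerous or the noise is nondegenerate. Then a renormalized LAWS controls the FDR asymptotically for any signal pattern. If the sparsity estimate is consistent and edge effects are negligible, so does the original procedure, up to a factor $1/(1-\nu)$ due to its clipping constant $\nu$. Under the global null, for nondegenerate and weakly correlated noise that averages out within windows, we find the exact limiting FDR. It shows that vanishing leakage is necessary for control at every $\nu$. With exponentially decaying correlations, the bandwidth in lattice units must outgrow $\log\log m$. A counterexample shows that the original FDR theorem needs such a condition.

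**Keywords:** bandwidth; data-driven weights; dependent tests; false discovery rate; spatial multiple testing

## 1 Introduction

### 1.1 Learning weights from neighboring tests

Signals in images and maps tend to cluster, so the tests around a site carry information about the site itself. Weighting (Genovese et al., 2006) passes such information to the procedure of Benjamini and Hochberg (1995), abbreviated BH. The LAWS procedure of Cai, Sun and Xia (2022), henceforth CSX, estimates the local proportion of signals by kernel smoothing and uses the estimated odds as weights.

The main theorem of CSX, their Theorem 3, asserts asymptotic control of the FDR and the false discovery proportion (FDP) for bandwidths $h\gg 1/m$. It assumes a smooth sparsity level (A1), a variance bound for the screening step (A2), weak correlations (A3), signal probabilities bounded away from zero and one with limited dependence among the signal indicators (A4), and at least of order $\sqrt{\log m}$ very strong signals (A5).

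### 1.2 Difficulties caused by dependence

The argument of CSX replaces the estimated weights by their limits on the grounds of consistency. Consistency describes the weight at a typical site, whereas false discoveries occur at atypical sites. When discoveries are rare, a falsely rejected statistic has size about $\sqrt{2\log m}$, and a neighbor with correlation $r$ is then shifted by $r\sqrt{2\log m}$. Correlations as small as $1/\sqrt{\log m}$ can therefore make a null neighborhood resemble a cluster of signals.

A second difficulty arises when strong signals are absent. The number of rejections may then stay bounded, and no law of large numbers governs the FDP.

### 1.3 The main idea

We work with the law of each weight given its own test statistic. Gaussian regression compares this law with the unconditional one, and the leakage is the average discrepancy. A covariance identity then shows that the number of false positives concentrates even when the individual weights do not. Finally, an analysis with few rejections is compared with one at a larger threshold, where concentration is available.

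### 1.4 Relation to earlier work and our contributions

Later spatial and covariate-assisted methods give sufficient conditions for asymptotic control under weak dependence (Deng et al., 2022; Ma et al., 2022; Wang et al., 2023). Exact control with learned weights is known under independence (Ignatiadis and Huber, 2021; Zhao and Zhou, 2024), under exchangeability with calibration data (Zhao and Sun, 2025), and under known dependence (Fithian and Lei, 2022). Li and Barber (2019) treat learned weights under a well-conditioned Gaussian copula, with a bound suited to analyses that make many rejections.

For two-sided Gaussian tests, even unweighted BH can exceed its level $\alpha$ (Dobriban, 2026; Lei, 2026). Bounds that are uniform in the means are given by Wei (2026), for fixed weights and arbitrary correlations, and by Shang and Guo (2026), for BH under decaying correlations. They exceed $\alpha$ by factors that grow as $\alpha\to0$. We know of no earlier necessary and sufficient bandwidth condition for LAWS.

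Our results, all for two-sided Gaussian tests, are as follows.

1. Theorem 1 bounds the FDP and FDR in finite samples, for any means and correlations.
2. Theorem 2 gives asymptotic control when the leakage vanishes. It replaces (A3) by an average condition that permits correlations near one. It drops (A4), and it drops (A5) for nondegenerate noise. After a change of normalization it needs neither smoothness nor consistency.
3. Theorem 3 gives the exact limiting FDR under the global null, for nondegenerate and weakly correlated noise that averages out within windows. This yields a necessary and sufficient bandwidth condition for control at every clipping constant, and a counterexample under (A1)–(A5).

Several ingredients are borrowed. Our correlation sum is in the spirit of Berman (1964), and the second-moment argument on a grid of thresholds follows Liu (2013). The invariance of screened weights to changes in a small $p$-value is used by Storey et al. (2004), Li and Barber (2019) and Ignatiadis and Huber (2021). Conditional variances enter the BH bounds of Ghosh and Sarkar (2026). The closest antecedent of Lemma 2 is the proof of Theorem 3.3 in Wei (2026), which controls a conditional tail ratio over the small ranks for unweighted tests under the global null.

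### 1.5 Organization

Section 2 sets up the problem, and Section 3 studies the weights under dependence. Section 4 contains the main theorems, which Section 5 applies to lattice data. Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Model and Problem Formulation

At sites $s_1,\dots,s_m$, $m\ge3$, we observe $Z\sim N(\mu,R)$, where $R=(r_{ij})$ is an unknown and possibly singular correlation matrix. The null set is $\mathcal H_0=\{i:\mu_i=0\}$, and $p_i=2\{1-\Phi(|Z_i|)\}$. Write $z_x=\Phi^{-1}(1-x/2)$. The FDP is the fraction of rejections that lie in $\mathcal H_0$, with $0/0=0$, and the FDR is its expectation.

Fix $\alpha,\tau\in(0,1)$ and $\nu\in(0,1/2)$; CSX use $\nu=10^{-5}$. A *smoother* is a deterministic nonnegative matrix $K$ whose rows sum to one and whose column sums are at most a constant $A$. Let $[x]_\nu$ be the point of $[\nu,1-\nu]$ nearest to $x$. The screening indicators, sparsity estimates and weights of LAWS are

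$$B_i=\mathbb I(p_i>\tau),\qquad \tilde\pi_i=1-\frac{\sum_jK_{ij}B_j}{1-\tau},\qquad \hat w_i=f(\tilde\pi_i),\qquad f(x)=\frac{[x]_\nu}{1-[x]_\nu}.$$

The function $f$ is nondecreasing and Lipschitz, with values in $[a,1/a]$, where $a=\nu/(1-\nu)$.

Let $N(t)=\#\{i:p_i\le t\hat w_i\}$, and let $V(t)$ be the same count over $\mathcal H_0$. A *normalizer* is a function $D$ of $B=(B_1,\dots,B_m)$ with $\nu m\le D\le m/\{\nu(1-\tau)\}$.

**Algorithm 1.** Compute $\hat k=\max\{0\le k\le m:N(\alpha k/D)\ge k\}$. Reject the $\hat k$ hypotheses with $p_i\le\alpha\hat k\hat w_i/D$.

LAWS is Algorithm 1 with $D_0=\sum_i[\tilde\pi_i]_\nu$. We also consider a renormalized version, LAWS-R, which keeps the weights and uses

$$D_1=\max(\hat M,\nu m),\qquad \hat M=\frac1{1-\tau}\sum_i\hat w_iB_i .$$

Here $\hat M$ is a weighted Storey-type estimate of the total null weight, as in Ramdas et al. (2019).

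**Remark 1.** CSX truncate $p_i/\hat w_i$ at one. This has no effect if $D_0>\alpha m$, and otherwise it would cause every hypothesis to be rejected. We omit the truncation.

Unless stated otherwise, $C$ denotes a constant that depends only on $(\alpha,\tau,\nu,A)$ and may change between occurrences.

## 3 Data-Driven Weights Under Dependence

### 3.1 Three measures of dependence

The *leakage* is

$$\ell_m=\frac1m\sum_{i\in\mathcal H_0}\ell_{m,i},\qquad \ell_{m,i}=\sum_jK_{ij}\min\{1,|r_{ij}|\sqrt{\log m}\}.$$

It is roughly the fraction of a smoothing window that an extreme value at its center disturbs.

To measure overall correlation, put $\gamma_{ij}=2|r_{ij}|/(1+|r_{ij}|)$ and $\bar r=m^{-2}\sum_{i,j}|r_{ij}|$. For $2\le L\le m$ define

$$v(t)=\frac1{m^2}\sum_{i,j\in\mathcal H_0}(t^{-\gamma_{ij}}-1)_+,\qquad \Delta_m(L)=\int_{L/m}^1v(t)\,\frac{dt}t+\bar r\log m .$$

The parameter $L$ is the order of the number of rejections beyond which we use concentration.

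Finally, let $Z_{-i}$ omit coordinate $i$, and set

$$\sigma_i^2=\frac1{\operatorname{Var}(Z_i\mid Z_{-i})}-1\in[0,\infty],\qquad \kappa_m=\frac1m\sum_{i\in\mathcal H_0}\min\Big\{1,\frac{\sigma_i}{\sqrt{\log m}}\Big\}.$$

Small $\kappa_m$ means that the noise is nondegenerate. If the smallest eigenvalue of $R$ is bounded away from zero, then $\kappa_m=O(1/\sqrt{\log m})$.

### 3.2 A uniform bound on false positives

Write $\delta=\ell_m^{1/2}+\Delta_m(L)^{1/8}$.

**Proposition 1.** *For every $\mu$, $R$, smoother $K$ and $L\in[2,m]$, with probability at least $1-C\delta$,*

$$V(t)\le t(\hat M+C\delta m)\quad\text{for all }t\in[L/m,1/\nu].$$

No convergence of the weights is required. Each weight may be computed from as few as one or two sites.

## 4 Error Rate Control by LAWS

### 4.1 Finite-sample bounds

**Theorem 1.** *Let $\mu$, $R$, the smoother $K$ and the normalizer $D$ be arbitrary. For $L\in[2,m]$ put $n=\lceil L/\{\alpha\nu(1-\tau)\}\rceil$. Algorithm 1 satisfies*

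$$P\big(\mathrm{FDP}>\alpha\hat M/D+C\delta,\ \hat k\ge n\big)\le C\delta,\tag{4.1}$$

$$\mathrm{FDR}\le\alpha E(\hat M/D)+C\delta+P(\hat k<n).\tag{4.2}$$

*If $L\le\sqrt m$, then also*

$$\mathrm{FDR}\le\alpha E(\hat M/D)+C\delta+C\kappa_m\log L.\tag{4.3}$$

The ratio $\hat M/D$ is observable, and it is at most one for LAWS-R.

### 4.2 Asymptotic control

Let $m\to\infty$ with $(\alpha,\tau,\nu,A)$ fixed. The vector $\mu$ may be random, provided it is independent of the noise $Z-\mu$. The limits in (C1)–(C3) are then understood in probability. Put $\pi_i^\tau=1-P(p_i>\tau)/(1-\tau)\in[0,1]$.

- **(C1)** $\ell_m\to0$.
- **(C2)** $\Delta_m(L_m)\to0$ for a deterministic sequence $L_m\in[2,m]$.
- **(C3)** Either (i) $\hat k/L_m\to\infty$ in probability, or (ii) $L_m\le\sqrt m$ and $\kappa_m\log L_m\to0$.
- **(C4)** $m^{-1}\sum_iE|\tilde\pi_i-\pi_i^\tau|\to0$ and $m^{-1}\sum_j|\sum_iK_{ij}-1|\to0$.

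**Theorem 2.** *Assume (C1)–(C3).*

*(a) LAWS-R satisfies $\limsup\mathrm{FDR}\le\alpha$.*

*(b) If (C4) also holds, LAWS satisfies $\limsup\mathrm{FDR}\le\alpha/(1-\nu)$. The bound improves to $\alpha$ if all $\pi_i^\tau\ge\nu$.*

*Under (C3)(i), the FDP in each case is at most the stated bound plus $o_P(1)$.*

**Remark 2.** Read as a condition on the signed statistics, (A3) of CSX requires $|r_{ij}|\le r<1$ for $i\ne j$. It also allows each null $i$ at most $m^\vartheta$ indices $j$ with $|r_{ij}|\ge(\log m)^{-2-\zeta}$, where $\zeta>0$ and $\vartheta<(1-r)/(1+r)$. Separating the diagonal, these pairs and the remaining pairs gives

$$\int_{L/m}^1v(t)\frac{dt}t\le\frac1L+m^{\vartheta-(1-r)/(1+r)}\log m+O\{(\log m)^{-\zeta}\}.$$

Thus (A3) implies (C2) for every $L_m\to\infty$, provided $\bar r\log m\to0$. This proviso is an additional restriction only for pairs of non-nulls, and it holds if (A3) is imposed on all rows.

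Condition (C2) also covers dependence that (A3) excludes. If each row of $R$ has at most $\Lambda$ nonzero entries, of any size, then $\Delta_m(L)\le\Lambda/L+\Lambda(\log m)/m$.

**Remark 3.** Any hypothesis with $p_i\le\alpha a\nu(1-\tau)/m$ is rejected. Hence a diverging number of means with $|\mu_i|\ge2\sqrt{\log m}$ gives (C3)(i) for a slowly diverging $L_m$. This is weaker than (A5). Alternative (ii) needs no signals at all.

The first part of (C4) is weaker than the conclusion of Proposition 1 in CSX, which is where (A1) and (A2) are used. The second part says that edge effects are negligible. It holds for the kernel smoothers of Section 5.

### 4.3 The exact effect of leakage

Let

$$g(x)=1-\frac{\Phi(z_\tau-x)-\Phi(-z_\tau-x)}{1-\tau},\qquad \beta_m=\frac1m\sum_if\Big\{\sum_jK_{ij}\,g\big(r_{ij}\sqrt{2\log m}\big)\Big\}.$$

Under the global null, $\beta_m$ approximates the average weight that an extreme statistic receives. The next condition says that the noise averages out within windows, which makes the sparsity estimate consistent.

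- **(C5)** $m^{-1}\sum_i\omega_i\to0$, where $\omega_i=\sum_{j,l}K_{ij}K_{il}|r_{jl}|$.

**Theorem 3.** *Let $\mu=0$. Assume (C2), (C3)(ii) and (C5), with $L_m=m^{o(1)}$. Then*

$$\mathrm{FDR}(\text{LAWS})=\min\Big\{1,\frac{\alpha\beta_m}\nu\Big\}+o(1),\qquad \mathrm{FDR}(\text{LAWS-R})=\min\Big\{1,\frac{\alpha\beta_m}a\Big\}+o(1).$$

*Moreover $\beta_m\ge c_\tau\ell_m^2$, where $c_\tau>0$ depends only on $\tau$. If (C1) fails, both procedures therefore have $\limsup\mathrm{FDR}=1$ for every sufficiently small $\nu$.*

**Remark 4.** Under these assumptions, (C1) is necessary and sufficient for LAWS-R to be asymptotically valid at every $\nu$. For one fixed $\nu$, clipping can absorb a small leakage, and the formula says how much. When $\ell_m\to0$ we have $\beta_m\to a$, so the FDR of LAWS tends to $\alpha/(1-\nu)$. The factor in Theorem 2(b) is thus attained.

## 5 Applications to Lattice Data

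### 5.1 The smallest valid bandwidth

Let the sites be $\{1,\dots,q\}^d$ with $d$ fixed, and let $K_{ij}$ be proportional in $j$ to $\mathcal K(\|s_i-s_j\|/b)$. The kernel $\mathcal K$ is bounded, nonnegative, nonincreasing and positive near zero, with $\int_0^\infty\mathcal K(x)x^{d-1}dx<\infty$. The bandwidth, in lattice units, satisfies $b\to\infty$ and $b=o(q)$.

Assume that the smallest eigenvalue of $R$ is bounded away from zero. Assume also that $|r_{ij}|$ lies between two positive constant multiples of $\rho(\|s_i-s_j\|)$, where $\rho$ is a fixed nonincreasing function that decays at least polynomially.

**Corollary 1.** *In this setting, consider the condition*

$$\rho(\eta b)\sqrt{\log m}\to0\quad\text{for every }\eta>0.\tag{5.1}$$

*(a) If (5.1) holds, then for every $\nu$, LAWS-R satisfies $\limsup_m\sup_{\mu\in\mathbb R^m}\mathrm{FDR}\le\alpha$. The FDR bounds of Theorem 2(b) hold for LAWS in every signal model satisfying (C4).*

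*(b) If (5.1) fails, then for every sufficiently small $\nu$, both procedures have $\limsup\mathrm{FDR}=1$ at $\mu=0$.*

| Correlation $\rho(x)$ | Condition (5.1) |
|---|---|
| finite range | $b\to\infty$ |
| $\exp(-cx^2)$ | $b/\sqrt{\log\log m}\to\infty$ |
| $\exp(-cx)$ | $b/\log\log m\to\infty$ |
| $(1+x)^{-c}$ | $b/(\log m)^{1/(2c)}\to\infty$ |

Other smoothers can use bounded windows. For finite-range noise with the same eigenvalue bound, let $K$ average over a fixed ring of sites beyond the range. Then $\ell_m=0$, and Theorem 2(a) applies uniformly in $\mu$, although the sparsity estimate need not be consistent.

### 5.2 A counterexample under the original conditions

Take $d=1$, $r_{ij}=2^{-|i-j|}$ and the Gaussian kernel, with $b\to\infty$ and $b=o(\log\log m)$. Let the $\mu_i$ be independent of each other and of the noise. Each equals $0$ with probability $0.9$, equals $m$ with probability $(\log m)/m$, and equals $1/m$ otherwise.

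The sparsity level is constant and the signal indicators are independent Bernoulli$(0.1)$ variables, which gives (A1) and (A4). The geometric decay of the correlations gives (A2) and (A3). About $\log m$ means equal $m$, so (A5) holds with probability tending to one. On the unit interval the bandwidth is $h=b/m\gg1/m$.

**Proposition 2.** *In this example, with $\alpha=0.05$, $\nu=10^{-5}$ and any fixed $\tau$, the FDR of LAWS tends to $0.9$.*

Theorem 3 of CSX therefore needs a further bandwidth restriction. In the setting of Section 5.1, any $b$ that grows as a power of $m$ satisfies (5.1).

## 6 Discussion

A learned weight must be nearly unaffected by an extreme value of its own statistic. Consistency does not ensure this, and LAWS-R does not need consistency once it holds.

Our analysis assumes jointly Gaussian statistics, whereas CSX do not specify a joint law. The constants in Theorem 1 grow quickly as $\nu$ decreases, so the bounds give rates rather than usable level corrections. The guarantee for arbitrary signal patterns concerns LAWS-R, and we make no claim about optimal power. We do not know whether (C3) can be removed for degenerate noise with few rejections.

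---

# Supplementary Material

Section A proves the main results, and Section B proves two lemmas used there. We rely on three classical facts. In the first two, $(\xi_1,\xi_2)$ is standard bivariate normal with correlation $r$.

**(F1)** For $[0,1]$-valued functions $u_1,u_2$, we have $|\operatorname{Cov}\{u_1(\xi_1),u_2(\xi_2)\}|\le|r|$ (Gebelein, 1941).

**(F2)** $P(|\xi_1|\ge z_x,|\xi_2|\ge z_x)\le x^{2/(1+|r|)}$ for $0<x<1$. This is hypercontractivity (Nelson, 1973) applied to indicators.

**(F3)** Let $R$ be nonsingular, $Z'$ an independent copy of $Z$, and $Z^u=\mu+u(Z-\mu)+\sqrt{1-u^2}(Z'-\mu)$. For a bounded vector field $G$, put $Q(G)=\int_0^1E\{G(Z)^\top RG(Z^u)\}\,du$. Then $\operatorname{Var}F(Z)=Q(\nabla F)$ for Lipschitz $F$ (Houdré et al., 1998).

## A Proofs of Main Results

### A.1 Proof of Proposition 1

*Smoothing.* For $0<\varepsilon\le1/4$ define

$$\psi^-(z)=\min\Big\{1,\frac{(z_\tau-|z|)_+}\varepsilon\Big\},\quad \psi^+(z)=\min\Big\{1,\frac{(z_\tau+\varepsilon-|z|)_+}\varepsilon\Big\},\quad \chi(x)=\min\Big\{1,\frac{(1+\varepsilon-x)_+}\varepsilon\Big\},$$

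$$W_i^\pm(Z)=f\Big\{1-\frac{\sum_jK_{ij}\psi^\mp(Z_j)}{1-\tau}\Big\},\qquad F_t^\pm=\sum_{i\in\mathcal H_0}\chi\Big(\frac{p_i}{tW_i^\pm}\Big).$$

Then $W_i^-\le\hat w_i\le W_i^+$. Since each $Z_j$ has unit variance, $E(W_i^+-W_i^-)\le C\varepsilon$. Also

$$V(t)\le F_t^+,\qquad F_t^-\le V\{(1+\varepsilon)t\}.\tag{A.1}$$

**Lemma 1.** *For $t>0$, $\operatorname{Var}(F_t^\pm)\le C\varepsilon^{-4}m^2t^2\{v(t)+\bar r\}$. In addition, a bounded function of $Z$ that is $c$-Lipschitz in each coordinate has variance at most $c^2m^2\bar r$.*

*Concentration.* Consider the points $t_k=(1+\varepsilon)^kL/m$, $k\ge1$, that do not exceed $2/\nu$. There are at most $C\varepsilon^{-1}\log m$ of them. As $v$ is nonincreasing, $\sum_kv(t_k)\le C\varepsilon^{-1}\int_{L/m}^1v(t)\,dt/t$. By Lemma 1 and Chebyshev's inequality, with probability at least $1-C\varepsilon^{-7}\Delta_m(L)$,

$$|F_{t_k}^\pm-EF_{t_k}^\pm|\le\varepsilon mt_k\quad\text{for all }k\text{ and both signs}.\tag{A.2}$$

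*The mean.* Fix $i\in\mathcal H_0$ and let $R_i$ be column $i$ of $R$. The vector $Y=Z-Z_iR_i$ is independent of $Z_i$. Since $|\psi^-(Z_j)-\psi^-(Y_j)|\le\min\{1,|r_{ij}Z_i|/\varepsilon\}$,

$$|W_i^+(Z)-W_i^+(Y)|\le C\ell_{m,i}/\varepsilon\quad\text{when }|Z_i|\le\max\{z_\tau,2\sqrt{\log m}\}.\tag{A.3}$$

The excluded event has probability at most $m^{-2}$. By independence,

$$E\chi\{p_i/(tW_i^+)\}\le(1+\varepsilon)t\{EW_i^+(Y)+C\ell_{m,i}/\varepsilon\}+m^{-2}.$$

Inequality (A.3) also applies when $B_i=1$, so

$$(1-\tau)EW_i^+(Y)=E\{B_iW_i^+(Y)\}\le E(B_i\hat w_i)+C\varepsilon+C\ell_{m,i}/\varepsilon.$$

Summing over the nulls gives

$$EF_t^+\le t\{E\hat M+Cm(\varepsilon+\ell_m/\varepsilon)\}+1/m.\tag{A.4}$$

*The estimate $\hat M$.* Let $M^-=(1-\tau)^{-1}\sum_iW_i^-\psi^-(Z_i)$. Then $M^-\le\hat M$ and $E(\hat M-M^-)\le C\varepsilon m$. The column bound on $K$ makes $M^-$ Lipschitz with constant $C/\varepsilon$ in each coordinate. By Lemma 1 and Chebyshev's inequality,

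$$P(E\hat M>\hat M+C\varepsilon m)\le C\varepsilon^{-4}\bar r.\tag{A.5}$$

*Conclusion.* The proposition is trivial if $\delta>1/4$. Otherwise take $\varepsilon=\delta$. Then $\ell_m/\varepsilon\le\varepsilon$ and $\varepsilon^{-7}\Delta_m(L)\le\varepsilon$. Also $\varepsilon\ge1/m$, because $\bar r\ge1/m$. Each $t\in[L/m,1/\nu]$ satisfies $t\le t_k\le(1+\varepsilon)t$ for some $k$. Combining (A.1), (A.2), (A.4) and (A.5) with $\hat M\le Cm$ proves the claim. ∎

### A.2 Proof of Theorem 1

For $n\le k\le m$, we have $\alpha k/D\in[L/m,1/\nu]$. On the event of Proposition 1, it follows that

$$V(\alpha k/D)/k\le\alpha\hat M/D+C\delta\qquad(n\le k\le m).\tag{A.6}$$

Taking $k=\hat k$ proves (4.1), and (4.2) follows because $\mathrm{FDP}\le1$. For (4.3) we use the following comparison.

**Lemma 2.** *Let $2\le L\le\sqrt m$, $k^*=\max(\hat k,n)$ and $X=V(\alpha k^*/D)/k^*$. For $m$ larger than a constant depending only on $(\alpha,\tau,\nu)$, we have $n\le m$, $0\le X\le1$ and*

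$$|\mathrm{FDR}-EX|\le C\kappa_m\log L.$$

Applying (A.6) at $k^*$ gives $EX\le\alpha E(\hat M/D)+C\delta$, which proves (4.3) for large $m$. The remaining values of $m$ are covered by enlarging $C$, since $\delta\ge m^{-1/8}$. ∎

### A.3 Proof of Theorem 2

Apply Theorem 1 conditionally on $\mu$. Its error terms may be capped at one, so those selected by (C3) vanish in expectation. Hence $\mathrm{FDR}\le\alpha E(\hat M/D)+o(1)$. Under (C3)(i), we also have $\mathrm{FDP}\le\alpha\hat M/D+o_P(1)$. Part (a) follows from $\hat M\le D_1$.

For (b), write $x_i=\pi_i^\tau$. Since $E\tilde\pi_i=(Kx)_i$, Condition (C4) gives $\sum_i|x_i-(Kx)_i|=o(m)$. Therefore

$$\sum_{i,j}K_{ij}(x_i-x_j)^2=2\sum_ix_i\{x_i-(Kx)_i\}+\sum_j\Big(\sum_iK_{ij}-1\Big)x_j^2=o(m).$$

By the Cauchy–Schwarz inequality, $\sum_{i,j}K_{ij}|f(x_i)-f(x_j)|=o(m)$. Using both parts of (C4),

$$\begin{aligned}\hat M&=\sum_{i,j}K_{ij}f(x_j)\frac{B_j}{1-\tau}+o_P(m)=\sum_if(x_i)(1-\tilde\pi_i)+o_P(m)\\&=\sum_if(x_i)(1-x_i)+o_P(m).\end{aligned}$$

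Similarly, $D_0=\sum_i[x_i]_\nu+o_P(m)$. The product $f(x)(1-x)$ is at most $[x]_\nu$ for $x\in[\nu,1]$, and at most $[x]_\nu/(1-\nu)$ for $x\in[0,\nu)$. Since $D_0\ge\nu m$ and $\hat M/D_0$ is bounded, (b) and its FDP version follow. ∎

### A.4 Proof of Theorem 3

*The normalizers.* We have $E\tilde\pi_i=0$, and (F1) gives $\operatorname{Var}(\tilde\pi_i)\le C\omega_i$ and $\operatorname{Var}(m^{-1}\sum_iB_i)\le\bar r$. Thus $D_0/m\to\nu$ and $D_1/m\to a$ in probability. Denote the relevant limit by $d_*$.

*Conditional weights.* Put $w_i(z)=f\{\sum_jK_{ij}g(r_{ij}z)\}$ and $w_i^*=w_i(\sqrt{2\log m})$. The function $g$ is even and increasing in $|x|$, and $xg'(x)$ is bounded. Hence $w_i$ is even, nondecreasing in $|z|$, and

$$|w_i(uz)-w_i(z)|\le C|\log u|\qquad(u>0).\tag{A.7}$$

Fix $\varepsilon\le1/4$. Given $Z_i=z$, the vector $Z$ has the law of $Y+zR_i$, with $Y$ as in A.1. The Cauchy–Schwarz inequality, applied to $Z_i$ and $\sum_jK_{ij}\operatorname{sign}(r_{ij})Z_j$, gives $\sum_jK_{ij}|r_{ij}|\le\sqrt{\omega_i}$. Consequently

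$$E|W_i^\pm(Y+zR_i)-W_i^\pm(Z+zR_i)|\le C\sqrt{\omega_i}/\varepsilon.$$

In $W_i^\pm(Z+zR_i)$, the argument of $f$ has mean within $C\varepsilon$ of $\sum_jK_{ij}g(r_{ij}z)$. By (F1) its variance is at most $C\omega_i$. Markov's inequality now gives

$$\sup_zP\big(|W_i^\pm-w_i(z)|>\sqrt\varepsilon\mid Z_i=z\big)\le C\big(\sqrt\varepsilon+\varepsilon^{-3/2}\sqrt{\omega_i}\big).\tag{A.8}$$

By (C5), the right side has average $C\sqrt\varepsilon+o(1)$ over $i$.

*Mean counts.* Let $t\ge1/m$. The $i$th term of $F_t^+$ vanishes unless $p_i\le(1+\varepsilon)tW_i^+\le2t/a$. The event $p_i<\varepsilon t$ has probability at most $\varepsilon t$. Outside it, $|Z_i|\le\sqrt{2\log(m/\varepsilon)}$, so $w_i(Z_i)\le w_i^*+o(1)$ by (A.7). Together with (A.8), this gives, uniformly in $t\ge1/m$,

$$EF_t^+\le mt\{\beta_m+C\sqrt\varepsilon+o(1)\}.$$

Next let $t=m^{-1+o(1)}$. If $p_i\le t(w_i^*-2\sqrt\varepsilon)$, then $|Z_i|\ge\{1-o(1)\}\sqrt{2\log m}$, so $w_i(Z_i)\ge w_i^*-o(1)$. For large $m$ it follows that $p_i\le tW_i^-$, unless the event in (A.8) occurs. Hence

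$$EF_t^-\ge mt\{\beta_m-C\sqrt\varepsilon-o(1)\}.$$

*The limit.* Let $t^\circ=\alpha n/D$. Since $d_*<1$ and $\nu<1/2$, we have $2L_m/m\le t^\circ\le CL_m/m$ with probability tending to one. There is then a grid point $t_k$ between $t^\circ/(1+\varepsilon)^2$ and $t^\circ/(1+\varepsilon)$. Apply (A.1) and (A.2), and let $m\to\infty$ followed by $\varepsilon\to0$. We obtain

$$\sup_{L_m/m\le t\le1/\nu}\frac{V(t)}{mt}\le\beta_m+o_P(1),\qquad \frac{V(t^\circ)}n=\frac{\alpha\beta_m}{d_*}+o_P(1).\tag{A.9}$$

Under the global null, the variable $X$ of Lemma 2 equals one if $\hat k\ge n$, and equals $V(t^\circ)/n$ otherwise. The second relation in (A.9) gives $X\ge\min\{1,\alpha\beta_m/d_*\}-o_P(1)$. The first, with $X\le1$, gives the reverse inequality. Lemma 2 proves both FDR formulas.

*Necessity.* Since $g(0)=0$, $g''(0)>0$ and $g$ increases in $|x|$, we have $g(x)\ge2c_\tau\min(1,x^2)$ for some $c_\tau>0$. Also $f(x)\ge x/2$ on $[0,1]$. Jensen's inequality with the probabilities $K_{ij}/m$ gives $\beta_m\ge c_\tau\ell_m^2$. The last assertion of the theorem holds whenever $a<\alpha c_\tau(\limsup\ell_m)^2$. ∎

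### A.5 Proof of Corollary 1

Here constants may also depend on the kernel, the dimension and the correlation bounds.

The sums $\sum_j\mathcal K(\|s_i-s_j\|/b)$ are of order $b^d$, uniformly in $i$. The lower bound comes from positivity near zero, and the upper bound from integral comparison. Thus the column sums of $K$ are bounded and $K_{ij}\le Cb^{-d}$. For small fixed $\eta$ and large $m$, each row of $K$ places mass between $c\eta^d$ and $C\eta^d$ within distance $\eta b$.

The eigenvalue bound keeps the off-diagonal $|r_{ij}|$ away from one. With polynomial decay, the conditions of Remark 2 then hold in all rows. So (C2) and (C3)(ii) hold with $L_m=(\log m)^2$, for every sequence of mean vectors. For each fixed $x$, we have $\omega_i\le C(1+x)^db^{-d}+C\rho(x)$, which proves (C5).

For every $\mu$,

$$\ell_m\le C\eta^d+C\rho(\eta b)\sqrt{\log m}.$$

Hence (5.1) implies (C1). Part (a) follows from Theorem 2, which applies along any sequence of means.

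At $\mu=0$, we have $\ell_m\ge c\eta^d\min\{1,\rho(\eta b)\sqrt{\log m}\}$. If (5.1) fails for some $\eta$, it fails for all smaller $\eta$, so (C1) fails. Theorem 3 gives (b). ∎

### A.6 Proof of Proposition 2

Let $\xi=Z-\mu$ and $\mathcal J=\{i:\mu_i=m\}$, so that $|\mathcal J|=O_P(\log m)$. Obtain $\mu'$ by replacing the entries $1/m$ of $\mu$ with zero. Since $R\succeq I/3$, the laws $N(\mu,R)$ and $N(\mu',R)$ are within $O(m^{-1/2})$ in total variation. We may therefore run LAWS on $\xi+\mu'$ while retaining the original null labels.

First consider the data $\xi$ alone. As in A.5, the assumptions of Theorem 3 hold with $L_m=(\log m)^2$. For each fixed $x$, we have $2^{-xb}\sqrt{\log m}\to\infty$, so $\beta_m\to1/a$. Let $N_\xi$ be the count $N$ for these data, and put $t^\circ=\alpha n/D_0(\xi)$. By (A.9),

$$N_\xi(t^\circ)/n\to\alpha/(a\nu)>2\quad\text{in probability}.$$

With probability tending to one, adding $\mu'$ lowers the $p$-values in $\mathcal J$ and leaves the others unchanged. No weight then decreases, so $N(t)\ge N_\xi(t)$ for all $t$. The normalizer increases by at most $C|\mathcal J|$, so $2\alpha n/D_0\ge t^\circ$ with probability tending to one. Thus $\hat k\ge2n\ge(\log m)^2$ with probability tending to one.

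Given $\xi$ and $\mathcal J$, each site outside $\mathcal J$ is null with probability $0.9/\{1-(\log m)/m\}$, and these labels do not affect the data $\xi+\mu'$. Since $|\mathcal J|/\hat k\to0$ in probability, the FDR tends to $0.9$. ∎

## B Proofs of the Lemmas

### B.1 Proof of Lemma 1

The functions involved are bounded and continuous. Replacing $R$ by $(1-\eta)R+\eta I$ and letting $\eta\to0$, we may assume that $R$ is nonsingular. The second assertion is then immediate from (F3).

Write $F=F_t^\pm$, $x=2t/a$ and $U_i=\mathbb I(i\in\mathcal H_0,\ p_i\le x)$. The $i$th term of $F$ is locally constant unless $at\le p_i\le x$. In that range:

- Its Lipschitz constant in $p_i$ is at most $1/(\varepsilon at)$.
- Its Lipschitz constant in $W_i^\pm$ is at most $C/\varepsilon$, and $|\partial_jW_i^\pm|\le CK_{ij}/\varepsilon$.
- The normal tail bounds give $|\partial p_i/\partial Z_i|\le(1+|Z_i|)p_i$ and $|Z_i|\le\sqrt{2\log(1/p_i)}$.

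If $x\ge1/2$, all partial derivatives of $F$ are bounded by $C\varepsilon^{-2}$ and $t\ge a/4$. The claim then follows from the second assertion.

Let $x<1/2$. Almost everywhere we can write $\nabla F=G+H$, where

$$|G_j|\le C\varepsilon^{-1}\sqrt{\log(1/x)}\,U_j,\qquad |H_j|\le C\varepsilon^{-2}\sum_iK_{ij}U_i.$$

For $u\in[0,1]$, the pair $(Z,Z^u)$ can be realized as conditionally independent and identically distributed given a common Gaussian vector. So the quadratic form $Q$ is nonnegative, and $Q(G+H)\le2Q(G)+2Q(H)$.

For $i,j\in\mathcal H_0$, put $e_{ij}=x^{2/(1+|r_{ij}|)}-x^2=x^2(x^{-\gamma_{ij}}-1)$. Since $x\ge t$, we have $\sum e_{ij}\le m^2x^2v(t)$. By (F2),

$$E\{U_i(Z)U_j(Z^u)\}\le x^{2/(1+u|r_{ij}|)}\le x^2+e_{ij}.$$

For $y\in[0,1]$, the derivative of $x^{2/(1+y)}$ in $y$ is at least $\frac12\log(1/x)\,x^{2/(1+y)}$. Hence

$$Q(G)\le C\varepsilon^{-2}\log(1/x)\sum_{i,j\in\mathcal H_0}\int_0^{|r_{ij}|}x^{2/(1+y)}dy\le C\varepsilon^{-2}\sum_{i,j\in\mathcal H_0}e_{ij}.$$

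Let $S_{ij}=\sum_{k,l}K_{ik}|r_{kl}|K_{jl}$. The row sums of $K$ give $S_{ij}\le1$, and the column sums give $\sum_{i,j}S_{ij}\le A^2m^2\bar r$. Therefore

$$Q(H)\le C\varepsilon^{-4}\sum_{i,j\in\mathcal H_0}S_{ij}(x^2+e_{ij})\le C\varepsilon^{-4}m^2x^2\{\bar r+v(t)\}.$$

Adding the two bounds and using (F3) completes the proof. ∎

### B.2 Proof of Lemma 2

Put $x_0=\alpha a\nu(1-\tau)/m$ and $x_1=\alpha n/(a\nu m)$. Then $x_1/x_0\le CL$ and $x_1\le Cm^{-1/2}$. For large $m$, it follows that $n\le m$, $x_1\le\tau$ and $z_{x_1}\ge\frac12\sqrt{\log m}$.

If $N(\alpha k^*/D)=j>k^*$, then $N(\alpha j/D)\ge j$, which contradicts the maximality of $\hat k$. Hence $X\le1$.

*Leaving out one statistic.* For $i\in\mathcal H_0$, let $\hat w_i^{(i)}$, $D^{(i)}$ and $k_i\ge1$ be the weight, normalizer and rejection count obtained on replacing $p_i$ by zero. Set $c_i=\alpha\hat w_i^{(i)}/D^{(i)}$. These quantities are functions of $Z_{-i}$. Moreover $c_i\le C/m$, and $c_ik\in[x_0,x_1]$ for $1\le k\le n$. For such $k$ we claim that

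$$\{i\text{ is rejected},\ \hat k=k\}=\{p_i\le c_ik,\ k_i=k\},$$

$$\{p_i\le\alpha n\hat w_i/D,\ \hat k\le n\}=\{p_i\le c_in,\ k_i\le n\}.$$

Each of the four events forces $p_i\le x_1\le\tau$, so the replacement leaves $B$, the weights and $D$ unchanged. If $p_i\le c_ik$, it also leaves $N(\alpha j/D)$ unchanged for every $j\ge k$. Those counts determine whether the number of rejections equals $k$ and whether it exceeds $k$. This proves the claim.

Define $T_i(x)=P(p_i\le x\mid Z_{-i})/x$. Since $X=\mathrm{FDP}$ when $\hat k>n$, the two identities give

$$\mathrm{FDR}-EX=\sum_{i\in\mathcal H_0}E\big[\mathbb I(k_i\le n)\,c_i\{T_i(c_ik_i)-T_i(c_in)\}\big].$$

Let $O_i=\sup_{x,y\in[x_0,x_1]}|T_i(x)-T_i(y)|$. It suffices to prove

$$EO_i\le C\log L\cdot\min\{1,\sigma_i/\sqrt{\log m}\}.\tag{B.1}$$

*A bound for all $\sigma_i$.* For $x\in[x_0,x_1]$,

$$0\le T_i(x)\le E\{\mathbb I(p_i\le x_1)/\max(p_i,x_0)\mid Z_{-i}\}.$$

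As $p_i$ is uniform, $EO_i\le1+\log(x_1/x_0)\le C\log L$.

*A bound for finite $\sigma_i$.* Write $\varsigma=\operatorname{Var}(Z_i\mid Z_{-i})>0$ and $\Xi=E(Z_i\mid Z_{-i})$. Let $\lambda(z)$ be the conditional density of $Z_i$ given $Z_{-i}$, divided by the standard normal density. Then

$$\lambda'(z)=\lambda(z)\,\frac{\Xi-(1-\varsigma)z}{\varsigma}.$$

By Bayes' formula, multiplying by $\lambda(z)$ changes the law of $Z_{-i}$ into its conditional law given $Z_i=z$. Under that law, $\Xi\sim N\{(1-\varsigma)z,\varsigma(1-\varsigma)\}$. Hence $E|\lambda'(z)|\le\sqrt{(1-\varsigma)/\varsigma}=\sigma_i$.

The conditional density of $p_i$ is $\theta(x)=\{\lambda(z_x)+\lambda(-z_x)\}/2$. Thus $E|\theta(x)-\theta(y)|\le\sigma_i(z_y-z_x)$ for $y<x$. Since $xT_i'(x)=x^{-1}\int_0^x\{\theta(x)-\theta(y)\}\,dy$,

$$E|xT_i'(x)|\le\sigma_i\,E\big(|Z_i|-z_x\ \big|\ |Z_i|>z_x\big)\le\sigma_i/z_x,$$

where the last step is the standard bound on the normal mean excess. Integrating against $dx/x$ over $[x_0,x_1]$ gives

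$$EO_i\le\sigma_i\log(x_1/x_0)/z_{x_1}\le C\sigma_i\log L/\sqrt{\log m}.$$

This proves (B.1) and the lemma. ∎
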